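# Worst and Best Delays for Single-Departure Flows in Continuous-Time Dynamic Networks with Constant Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract**—Suppose that a divisible flow leaves a source at one instant and never waits. Each arc has a constant integer capacity, which bounds the amount travelling on it and is released at the instant the flow leaves. The sink is reachable from every node. We determine the smallest and the largest value of the maximum flow over all delay functions bounded between positive constants, when the time horizon is long enough. Call an arc set a *trap* if, after its deletion, neither the sink nor a cycle can be reached from the source. The smallest value is the minimum capacity of a trap. The largest value is the same minimum with each arc counted once for every trap-avoiding walk from the source to its tail. Constant delays attain both values. The first is NP-hard to compute, while the second takes $O(m\log m)$ arithmetic operations for $m$ arcs. We also find the worst-case horizon needed to deliver the first value, up to a constant factor, and obtain a min–max theorem for feedback arc sets in arbitrary digraphs.

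**Index Terms**—Continuous-time dynamic network, aggregate capacity, max-flow min-cut theorem, feedback arc set, delay design.

## I. Introduction

Flows over time describe traffic and communication systems in which crossing an arc takes time. In many such systems the capacities are fixed by the infrastructure, while the delays are uncertain or can be adjusted. If nothing can be stored at the nodes, the delays decide which parts of a flow meet on an arc. It is therefore useful to know what the graph and its capacities alone imply about the maximum flow.

Ford and Fulkerson [1] introduced dynamic flows in 1958. Anderson, Nash and Philpott [2], and later Philpott [3], proved max-flow min-cut theorems in continuous time. Their arc capacities bound a rate. In 2007, Melkonian [4] studied capacities that bound the total amount on an arc, and proved NP-hardness. Dressler and Skutella [5] gave an approximation scheme for that model, and Hamacher and Kinscherff [6] showed that its integer version is strongly NP-hard.

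Mi and Zhang [7] combined such capacities with time-varying delays, a single departure time and a ban on waiting. In their model a flow can exceed the static minimum cut, because parts that take different walks can use a bottleneck at different times. Their dynamic cut reflects this by counting an arc once for each time at which its tail is reached.

These works treat the delays as given. We ask how small and how large the maximum flow in the model of [7] can become when only the delays are changed. For constant capacities, under the conventions of Section II, we prove that

$$\min_K\sum_{e\in K}c_e\ \le\ \text{maximum flow}\ \le\ \min_K\sum_{e=(v,u)\in K}N_K(v)\,c_e. \tag{1}$$

Here $K$ ranges over the traps, and $N_K(v)$ counts the walks from the source to $v$ that avoid $K$. In every network, each bound is attained by some constant delays and a suitable horizon.

The main result is the lower bound, which we denote by $\tau$. It concerns divisible flows and needs neither continuity nor the first-in-first-out (FIFO) condition. It holds once the horizon is at least $2n\tau w_{\max}$, where $n$ is the number of nodes and $w_{\max}$ bounds the delays.

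A trap must break the reachable cycles because cycles can store flow. The closest exact result known to us is due to Poljak [8] (see also [9]). It determines how many tokens can keep moving in a digraph with unit node capacities and equal delays. For arbitrary delays, one can let flow circulate on a fractional packing of cycles. However, the best packing can be smaller than the minimum feedback arc set by an unbounded factor [10]. Our lower bound removes this loss entirely.

Section II defines the model and the two cut values. Section III presents three algorithms and their basic properties. Section IV proves (1), treats the horizon and feedback arc sets, and gives the complexity results. Section V concludes.

## II. Problem Formulation and Basic Concepts

### A. The Network and the Dynamic Flow

**Definition 1 (network and delays).** A *network* $G=(V,E,c,v_s,v_d)$ is a digraph with $n$ nodes and $m$ arcs, loops and parallel arcs being allowed, with the following properties.

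- Each arc $e$ has a constant positive integer capacity $c_e$.
- No arc enters the source $v_s$, and no arc leaves the sink $v_d\ne v_s$.
- The sink is reachable from every node. Nodes without this property carry no flow and are deleted beforehand.

A *delay assignment* $w$ consists of functions $w_e:[0,\infty)\to[w_{\min},w_{\max}]$ for $e\in E$. The bounds $0<w_{\min}\le w_{\max}<\infty$ may depend on the assignment. It is *FIFO* if every function $t+w_e(t)$ is nondecreasing.

**Definition 2 (dynamic path).** A *dynamic path* is a walk starting at $v_s$ at time $0$. Write $Pe$ for the walk $P$ followed by the arc $e$. The walk without arcs has arrival time $0$. The *arrival time* and *last period* of $Pe$ are

$$a(Pe)=a(P)+w_e(a(P)),\qquad I(Pe)=[a(P),a(Pe)).$$

A dynamic path is *on $e$ at time $t$* if it has a prefix $Qe$ with $t\in I(Qe)$. Given a horizon $T$, it is *admissible* if it ends at $v_d$ no later than $T$.

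There are finitely many admissible paths, since $w_{\min}>0$.

**Definition 3 (feasible flow).** A *feasible flow* gives each admissible path a real weight $f_P\ge0$ such that, for all $e$ and $t$, the paths on $e$ at time $t$ have total weight at most $c_e$. Its value is $\sum_Pf_P$. Let $M(w,T)$ be the maximum value, and let $M(w)=\sup_TM(w,T)$.

Our periods are half-open, so a travelling particle occupies exactly one arc. Closed periods are used in [7]. The two conventions give the same feasible flows unless an arc can be entered at exactly an instant at which it is left. All our results refer to half-open periods.

**Example 1.** Join three stages in series, each consisting of two parallel arcs of capacity $1$ with delays $2$ and $3$. Let $T=7$. Every admissible path uses at least two short arcs, and all admissible paths through a given short arc are on it at a common instant. Hence $M(w,T)\le3/2$. Equality is obtained by giving weight $1/2$ to each of the three paths with one long arc.

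Thus integer augmentation, as used in [7], does not always give a maximum flow. Our proofs do not rely on the results of that paper.

**Problem 1.** Given a network $G$, determine the minimum and the maximum of $M(w)$ over all delay assignments.

### B. Traps

**Definition 4 (trap).** A set $K\subseteq E$ is a *trap* if neither $v_d$ nor a directed cycle can be reached from $v_s$ in $G-K$. In this case the number $N_K(v)$ of walks from $v_s$ to $v$ in $G-K$ is finite, and $N_K(v_s)=1$. Put

$$c(K)=\sum_{e\in K}c_e,\qquad Cap(K)=\sum_{e=(v,u)\in K}N_K(v)\,c_e,$$

and let $\tau=\min_Kc(K)$ and $\Lambda=\min_KCap(K)$, with both minima taken over traps.

**Theorem 5.** *Let $K$ be a trap.*

*(i) $M(w)\le Cap(K)$ for every delay assignment $w$.*

*(ii) $M(w)\le c(K)$ for some assignment $w$ of constant positive integer delays.*

*Proof:* Every admissible path has a first arc in $K$.

(i) Group the admissible paths by their prefix $Qe$ ending with that arc. The paths of one group enter $e$ together, so their total weight is at most $c_e$. An arc $e=(v,u)\in K$ gives at most $N_K(v)$ groups.

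(ii) Take a topological numbering $\pi$ of the part of $G-K$ reachable from $v_s$, with $\pi(v_s)=0$. Give each arc $(v,u)$ of this part the delay $\pi(u)-\pi(v)$, and give all other arcs delay $1$. The paths whose first arc in $K$ is $e=(v,u)$ all enter $e$ at time $\pi(v)$. Their total weight is therefore at most $c_e$. ∎

## III. Algorithm Scheme

Throughout, put

$$R=\left\lfloor\frac{T}{2nw_{\max}}\right\rfloor,\qquad \kappa=\min\{\tau,R\}.$$

Sections III-A and III-B concern a given delay assignment and assume $R\ge1$. Section III-C constructs the best delays.

### A. Finding a Cheap Dynamic Path

A *toll* $y$ gives each arc $e$ a nonnegative function $y_e$ of time with finite support. Write $y_e(I)$ for its sum over $I$ and $\|y_e\|$ for its total sum. Define

$$y(P)=\sum_{Qe\text{ a prefix of }P}y_e(I(Qe)),\qquad Y=\sum_{e\in E}c_e\|y_e\|.$$

Tolls are the dual variables of the flow problem. Our aim is to find an admissible path of price $y(P)\le Y/\kappa$.

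As in the standard ball-growing proof of the static max-flow min-cut theorem, we gradually raise a budget $\lambda$. Here each node $v$ keeps the *latest* arriving path $P_v$ found so far within the budget. Let $t_v=a(P_v)$, with $t_v=-\infty$ if there is no such path yet. An arc $(v,u)$ is *backward* if

$$t_v>-\infty\quad\text{and}\quad t_u\le t_v.$$

The search tries to cross every backward arc. Such an attempt is called a *probe*.

**Algorithm 1** Find a cheap admissible path

**Input:** $G$, $w$, $T$ and a toll $y$. **Output:** an admissible path.

1. Set $\lambda=0$. Let $P_{v_s}$ be the walk without arcs, and set $t_{v_s}=0$ and $t_v=-\infty$ for $v\ne v_s$.
2. For every backward arc $e=(v,u)$ without an open probe, open the probe $Q=P_ve$ on $e$. Give it the *due value* $d(Q)=\lambda+y_e(I(Q))$.
3. Choose an open probe $Q$ of least due value, raise $\lambda$ to $d(Q)$, and close $Q$. Let $u$ be its last node.
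4. If $a(Q)>T$, go to Step 6. Otherwise, if $u=v_d$, return $Q$.
5. If $a(Q)>t_u$, set $P_u=Q$ and $t_u=a(Q)$. Go to Step 2.
6. For $j=0,\dots,R-1$, construct $W_j$ as follows.
   - Let $W$ be the shortest prefix of $Q$ with $a(W)\ge2jnw_{\max}$. Choose a simple path in $G$ from its last node to $v_d$.
   - Process the arcs $e$ of this simple path in order. If $I(We)$ meets $I(Q')$ for some open or closed probe $Q'$ on $e$, replace $W$ by one such $Q'$. Otherwise replace $W$ by $We$.
   - Let $W_j$ be the final $W$.
7. Return a path $W_j$ of least price.

**Lemma 6.** *Algorithm 1 has the following properties.*

*(i) Whenever Step 3 begins, the backward arcs form a trap, and each of them has an open probe.*

*(ii) The last periods of the probes on any one arc are pairwise disjoint. At most $m(1+T/w_{\min})$ probes are opened.*

*(iii) Every probe $Q$ satisfies $y(Q)\le d(Q)$.*

*Proof:* (i) Along a walk from $v_s$ that avoids backward arcs, the labels $t_v$ are finite and strictly increasing. The walk cannot repeat a node. It cannot reach $v_d$ either, because $t_{v_d}=-\infty$ throughout. Step 2 supplies the open probes.

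(ii) Let $Q$ and $Q'$ be consecutive probes on $e=(v,u)$. When $Q'$ is opened, Step 5 has been performed for $Q$, and $e$ is backward. Labels never decrease, so at that moment

$$a(Q)\le t_u\le t_v.$$

The period $I(Q)$ ends at $a(Q)$, and $I(Q')$ begins at $t_v$. This proves disjointness. Every such period begins in $[0,T]$ and has length at least $w_{\min}$, which gives the count.

(iii) The budget never decreases. By induction, every stored path satisfies $y(P_v)\le\lambda$. Indeed, this inequality gives $y(P_ve)\le d(P_ve)$ when a probe is opened, and a probe is stored only when $\lambda$ equals its due value. ∎

A trap is nonempty, so Step 3 can always be performed. By (ii), the algorithm terminates.

**Lemma 7.** *If $R\ge1$, Algorithm 1 returns an admissible path $P$ with $\kappa\,y(P)\le Y$.*

*Proof:* Let $\lambda^*$ be the final budget. We first separate the toll consumed by the search from the rest.

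Consider a probe $Q$ on $e$, opened at budget $\lambda_0\le\lambda^*$. Then $y_e(I(Q))=d(Q)-\lambda_0$. While $Q$ is open, the budget rises by $\min\{d(Q),\lambda^*\}-\lambda_0$. Subtract this amount from the toll on $I(Q)$ by scaling $y_e$ down on that period. By Lemma 6(ii), this can be done for all probes independently. The remaining toll $z_e\ge0$ agrees with $y_e$ outside the last periods of the probes on $e$, and

$$z_e(I(Q))=\max\{0,d(Q)-\lambda^*\} \tag{2}$$

for every probe $Q$ on $e$.

The difference $\|y_e\|-\|z_e\|$ is the total rise of the budget while $e$ has an open probe. By Lemma 6(i), whenever the budget rises, the arcs with open probes have total capacity at least $\tau$. Put $Z=\sum_e\|z_e\|$. Since $c_e\ge1$, we obtain

$$Y\ge\tau\lambda^*+Z. \tag{3}$$

If $P$ is returned in Step 4, it is admissible and $y(P)\le\lambda^*$, so (3) proves the lemma.

Suppose now that Step 6 is reached, and fix $j$. The initial $W$ exists because $a(Q)>T$. It satisfies

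$$y(W)\le\lambda^*,\qquad 2jnw_{\max}\le a(W)<(2jn+1)w_{\max}.$$

Consider the replacement of $W$ by $W'$ when an arc $e$ is processed.

**Case 1.** $W'$ is a probe on $e$. As $I(W')$ meets $I(We)$, we have $a(W)<a(W')<a(W)+2w_{\max}$. By Lemma 6(iii) and (2),

$$y(W')\le\lambda^*+z_e(I(W')).$$

**Case 2.** $W'=We$, and $I(We)$ meets the last period of no probe on $e$. The same bounds on $a(W')$ hold. Since $y_e=z_e$ on $I(W')$,

$$y(W')=y(W)+z_e(I(W')).$$

There are at most $n-1$ replacements. Hence $a(W_j)<(2jn+2n-1)w_{\max}\le T$, and $W_j$ is admissible. Moreover, each period $I(W')$ above lies in

$$J_j=\big[(2jn-1)w_{\max},\,(2jn+2n-1)w_{\max}\big).$$

The processed arcs are distinct, so induction over the replacements gives

$$y(W_j)\le\lambda^*+\sum_{e\in E}z_e(J_j).$$

The intervals $J_0,\dots,J_{R-1}$ are disjoint. The returned path therefore has $y(P)\le\lambda^*+Z/R$. By (3), $\kappa\,y(P)\le\tau\lambda^*+Z\le Y$. ∎

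### B. Building the Flow

Lemma 7 can be turned into a flow algorithm by the multiplicative weights method, as in Garg and Könemann [11]. For this purpose only, assume that $T$ is an integer and that the delays take integer values at integer times. All periods then have integer endpoints.

**Algorithm 2** Build a flow for given delays

**Input:** $G$, $w$, $T$ and $\varepsilon$, where $1/\varepsilon\ge2$ is an integer. **Output:** a feasible flow.

1. Put $q=\lceil R\ln(mT)/\varepsilon^2\rceil$. Set $L_e(t)=0$ for $e\in E$ and $t\in\{0,\dots,T-1\}$.
2. Repeat $q$ times:
   - Run Algorithm 1 with the toll $y_e(t)=c_e^{-1}(1+\varepsilon/c_e)^{L_e(t)}$ on these integer times.
   - Record the returned path $P$, and add $1$ to $L_e(t)$ whenever $P$ is on $e$ at time $t$.
3. Put $\gamma=\max_{e,t}L_e(t)/c_e$. Give each recorded path weight $1/\gamma$, counted with multiplicity.

Each $L_e$ is stored as a step function, so the $T$ integer times are never listed.

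### C. Constructing the Best Delays

We first compute how much flow each node can pass on, using a variant of Knuth's generalization of Dijkstra's algorithm [12]. We then number the units of flow and route them by their numbers. The numbering is a capacitated form of the path numbering of Ball and Larus [13]. The use of unequal delays to separate simultaneous packets is familiar from optical multiplexers [14], where the graph is designed as well.

**Algorithm 3** Construct the best delays

**Input:** $G$. **Output:** numbers $F(v)$, $b_e$, $\theta_e$ and constant delays $w_e$.

1. Set $F(v_d)=\infty$. For every arc $e$, set $b_e=c_e$ and mark $e$ unsettled.
2. While unsettled arcs remain, settle one with least $b_e$, and let $v$ be its tail. If all arcs leaving $v$ are now settled, do the following.
   - Set $F(v)=\sum_{g\text{ leaving }v}b_g$.
   - Replace $b_g$ by $\min\{b_g,F(v)\}$ for every unsettled arc $g$ entering $v$.
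3. Let $h(v)$ be the least number of arcs on a path from $v$ to $v_d$. For each $v\ne v_d$, order the arcs leaving $v$ so that the first one decreases $h$.
4. For $e=(v,u)$, let $\theta_e$ be the sum of $b_g$ over the arcs $g$ preceding $e$ at $v$. Set
$$w_e=n\theta_e+h(v)-h(u).$$

All $b_e$ are positive integers. The first arc at a node has $\theta_e=0$ and $w_e=1$. Every other arc has $\theta_e\ge1$. Since $-(n-2)\le h(v)-h(u)\le1$, all arcs satisfy

$$1\le w_e\le n\theta_e+1. \tag{4}$$

**Lemma 8.** *At termination, $b_e=\min\{c_e,F(u)\}$ for every arc $e=(v,u)$. The set $K=\{e:b_e=c_e\}$ is a trap with $Cap(K)=F(v_s)$.*

*Proof:* A newly computed $F(v)$ is at least the value of the arc just settled. Thus arcs are settled in nondecreasing order of their final values.

Let $e=(v,u)$. If $u=v_d$, or if $e$ is settled after $F(u)$ is computed, the formula for $b_e$ is immediate. Otherwise $b_e=c_e$. This is at most the value of the last settled arc leaving $u$, and hence at most $F(u)$. The formula follows in this case too.

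All arcs entering $v_d$ belong to $K$. If $e=(v,u)\notin K$, then $e$ was settled after $F(u)$ was computed, so $F(u)$ was computed before $F(v)$. Hence $G-K$ is acyclic, and $K$ is a trap. For $v\ne v_d$,

$$F(v)=\sum_{e=(v,u)\in K}c_e+\sum_{e=(v,u)\notin K}F(u).$$

Repeated substitution, starting at $v_s$, gives $F(v_s)=Cap(K)$. ∎

We route units numbered $r=1,\dots,F(v_s)$ as follows. Unit $r$ starts with *rank* $r$. A unit of rank $\rho$ at $v\ne v_d$ takes the arc $e=(v,u)$ for which

$$\theta_e<\rho\le\theta_e+b_e, \tag{5}$$

and its rank becomes $\rho-\theta_e$. Exactly one such arc exists when $1\le\rho\le F(v)$. The new rank lies between $1$ and $b_e\le F(u)$, so the rule can always be continued.

**Lemma 9.** *Under the delays of Algorithm 3, rule (5) gives an integral feasible flow of value $F(v_s)$ with horizon $nF(v_s)$.*

*Proof:* Each step either lowers the rank, or preserves the rank and lowers $h$. Hence every unit reaches $v_d$.

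For a dynamic path $Q$ ending at $v$, let $\theta(Q)$ be the sum of $\theta_e$ along $Q$. Then

$$a(Q)=n\theta(Q)+h(v_s)-h(v). \tag{6}$$

If unit $r$ follows $Q$, its rank afterwards is $r-\theta(Q)\ge1$. By (6), it reaches the sink before time $nr$.

At most $b_e\le c_e$ units follow a given prefix $Qe$, since their numbers satisfy $\theta(Qe)<r\le\theta(Qe)+b_e$. It remains to show that $I(Qe)$ and $I(Q'e)$ are disjoint whenever $Qe$ and $Q'e$ are distinct prefixes followed by some units.

This is clear if one is a prefix of the other. Otherwise let $S$ be their longest common prefix. Suppose that $Qe$ continues from $S$ by $g$ and $Q'e$ by $g'$. By symmetry, assume that $g$ precedes $g'$. Let unit $r$ follow $Qe$. By (5),

$$r-\theta(S)\le\theta_g+b_g\le\theta_{g'}.$$

Ranks never increase, so this unit never takes $g'$ after $S$. It does take $e$ after $S$, and therefore $e\ne g'$. It follows that $Sg'$ is a prefix of $Q'$, and

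$$\theta(Q)+\theta_e<r\le\theta(S)+\theta_{g'}\le\theta(Q').$$

Both $Q$ and $Q'$ end at the tail of $e$. By (6) and (4),

$$a(Q')-a(Q)\ge n(\theta_e+1)\ge w_e.$$

The two periods are therefore disjoint. ∎

**Example 2.** Take an arc $(v_s,v_1)$ and two parallel arcs $(v_1,v_2)$, each of capacity $100$. Add a loop at $v_2$ of capacity $2$ and an arc $(v_2,v_d)$ of capacity $1$. The static maximum flow is $1$. The loop and the last arc form a trap $K$ with $N_K(v_2)=2$, and we get $\tau=3$ and $\Lambda=6$.

Algorithm 3 gives delay $4$ to the loop, delay $13$ to one of the parallel arcs, and delay $1$ to the other arcs. The six units arrive at times $3,7,11,15,19,23$.

## IV. Correctness and Complexity

We begin with the lower bound. Networks and flows are those of Definitions 1–3.

**Theorem 10.** *For every network, every delay assignment $w$ and every horizon $T\ge0$,*

$$M(w,T)\ge\min\left\{\tau,\left\lfloor\frac{T}{2nw_{\max}}\right\rfloor\right\}.$$

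*In particular, $M(w,T)\ge\tau$ whenever $T\ge2n\tau w_{\max}$.*

*Proof:* We may assume $R\ge1$. The load of an arc increases only when an admissible path enters it, so it suffices to impose the capacity constraints at these finitely many times. Thus $M(w,T)$ is the optimum of a finite, feasible and bounded linear program. By duality, there is a toll $y$ with $Y=M(w,T)$ and $y(P)\ge1$ for every admissible $P$. For the path $P$ of Lemma 7, we obtain $Y\ge\kappa\,y(P)\ge\kappa$. ∎

We can now solve Problem 1.

**Theorem 11.** *For every network,*

$$\min_wM(w)=\tau,\qquad\max_wM(w)=\Lambda.$$

*Both extremes are attained by constant positive integer delays. Under the delays of Algorithm 3, an integral flow attains $\Lambda$ within horizon $n\Lambda$.*

*Proof:* The assertions about the minimum follow from Theorems 10 and 5(ii). Theorem 5(i) gives $M(w)\le\Lambda$ for all $w$. For the delays $w$ of Algorithm 3, Lemmas 9 and 8 give

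$$F(v_s)\le M(w)\le\Lambda\le F(v_s).$$

Equality holds throughout, and Lemma 9 supplies the required flow. ∎

Constant delays are continuous and FIFO. The two extremes therefore stay the same if only continuous FIFO delays are allowed, as in [7]. Even for such delays, the order $n\tau w_{\max}$ of the horizon in Theorem 10 cannot be improved.

**Theorem 12.** *For all integers $k\ge1$ and $n\ge4$, there is a network with $n$ nodes and $\tau=k$, together with continuous FIFO delays in $[1,2]$, such that $M(w,T)\le T/(n-2)$ for all $T\ge0$.*

*Proof:* Put $\ell=n-2$, and take the nodes $v_s,u_1,\dots,u_\ell,u_{\ell+1}=v_d$. Add an arc $(v_s,u_1)$ and a loop at $u_1$, both with capacity $k$ and delay $1$. For $i=1,\dots,\ell$, add an arc $e_i=(u_i,u_{i+1})$ of capacity $1$. Every trap contains $(v_s,u_1)$ or the loop, and $\{(v_s,u_1)\}$ is a trap. Hence $\tau=k$.

At an integer time $t$, let the delay of $e_i$ be $1$ if $t\equiv i\pmod\ell$, and $2$ otherwise. Interpolate linearly between integers. All slopes are at least $-1$, so FIFO holds.

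All entry times are integers. If a dynamic path enters $e_i$ at time $t$, call $(t-i)\bmod\ell$ its *phase*. From $e_i$ to $e_{i+1}$, phase $0$ is preserved and every other phase increases by $1$ modulo $\ell$. After $\ell-1$ arcs the phase is therefore $0$. Thus $e_\ell$ is entered only at positive multiples of $\ell$, and at most one unit enters at each of them. ∎

Next, let $D$ be any finite nonempty digraph with positive integer capacities. Let $fas(D)$ be the minimum capacity of an arc set meeting all directed cycles. Given a delay assignment on $D$, say that an amount $A$ *can be kept moving* if the following holds for every $H>0$. There are walks with nonnegative real weights, of total weight at least $A$, which start at freely chosen nodes at time $0$, last at least until $H$ without waiting, and respect the capacities during $[0,H)$.

**Corollary 13.** *The amount $fas(D)$ can be kept moving under every delay assignment. Under some constant delays, no larger amount can.*

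*Proof:* Let $D$ have $p$ nodes. Form a network $G_D$ by adding $v_s$ and $v_d$ and, for each node $v$ of $D$, an arc $(v_s,v)$ of capacity $c(E(D))+p+1$ and an arc $(v,v_d)$ of capacity $1$. The sink arcs together with $E(D)$ form a trap, so a minimum trap contains no source arc. It therefore consists of all sink arcs and a minimum feedback arc set of $D$. Hence

$$\tau(G_D)=p+fas(D). \tag{7}$$

Given $w$ and $H$, assign delay $1$ to the source arcs, delay $H$ to the sink arcs, and delay $w_e(\max\{t-1,0\})$ to each arc $e$ of $D$. For large $T$, Theorem 10 gives a flow of value at least $p+fas(D)$. The paths entering a given sink arc during $[1,H+1)$ are all on it just before time $H+1$. Thus at most $p$ units leave $D$ before that time. The remaining paths, restricted to $D$ and shifted by one time unit, are the required walks.

For the second assertion, give delay $p$ to the arcs of a minimum feedback arc set and delay $1$ to all other arcs. A walk lasting at least until $H=p$ enters the feedback arc set by time $p-1$, and is on one of its arcs at time $p-1$. The total weight is therefore at most $fas(D)$. ∎

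For constant delays and stationary flows, an inequality of this kind follows from the duality between circulations and node potentials; compare the min–max relations in [15]. Corollary 13 allows time-varying delays and requires all walks to start at the same instant.

**Theorem 14.** *The following statements hold.*

*(i) Algorithm 3 computes $\max_wM(w)$, delays attaining it and the routing rule (5) in $O(m\log m)$ arithmetic operations.*

*(ii) Computing $\min_wM(w)$ is NP-hard.*

*(iii) Suppose that $T\ge2nw_{\max}$ is an integer and that the delays are integers at integer times. Then Algorithm 2 returns a feasible flow of value at least $(1-2\varepsilon)\kappa$. Counting each evaluation of a delay as one step, its running time is polynomial in $m$, $T/w_{\min}$, $1/\varepsilon$, $\log T$ and $\log\max_ec_e$.*

*Proof:* (i) Keep the unsettled arcs in a heap. Each arc is removed once, and its key is decreased at most once. Steps 3 and 4 take $O(m)$ operations, since $m\ge n-1$.

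(ii) By Theorem 11 and (7), this computation solves the minimum feedback arc set problem, which is NP-hard [16].

(iii) Feasibility follows from the choice of $\gamma$, because loads are constant between consecutive integer times. The tolls of Algorithm 2 have

$$Y=\sum_{e,t}(1+\varepsilon/c_e)^{L_e(t)},$$

which is initially $mT$. Recording a path $P$ increases $Y$ by $\varepsilon y(P)$. By Lemma 7, this is at most $\varepsilon Y/\kappa$. Since $(1+\varepsilon/c_e)^{c_e}\ge1+\varepsilon$, at termination we have

$$(1+\varepsilon)^\gamma\le Y\le mT\exp(\varepsilon q/\kappa).$$

Now $\ln(mT)\le\varepsilon^2q/R\le\varepsilon^2q/\kappa$ and $\ln(1+\varepsilon)\ge\varepsilon/(1+\varepsilon)$. Taking logarithms gives $\gamma\le(1+\varepsilon)^2q/\kappa$. The value of the flow is therefore

$$q/\gamma\ge\kappa/(1+\varepsilon)^2\ge(1-2\varepsilon)\kappa.$$

For the running time, note that $R\le T/w_{\min}$. Each of the $q$ calls of Algorithm 1 opens at most $m(1+T/w_{\min})$ probes and makes at most $Rn$ replacements. Each recorded path has at most $T/w_{\min}$ arcs, so every $L_e$ has at most $1+2qT/w_{\min}$ pieces. Its values are at most $q$. All required sums of tolls can thus be computed exactly in polynomial time. ∎

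When $T\ge2n\tau w_{\max}$, Algorithm 2 therefore sends at least $(1-2\varepsilon)\tau$ without computing $\tau$.

## V. Conclusion

For divisible single-departure flows with constant capacities, no waiting and a sufficiently long horizon, one family of cuts determines both extremes of the maximum flow. Under the worst delays, each arc of a trap counts once. Under the best delays, it counts once for every trap-avoiding walk that reaches it. Allowing the delays to vary with time changes neither extreme.

The flow constructed for the best delays is integral, whereas Theorem 10 may produce a fractional flow. We do not know whether $\tau$ indivisible units can be delivered under every delay assignment. Exact formulas for time-varying capacities also remain open.

## References

[1] L. R. Ford, Jr. and D. R. Fulkerson, "Constructing Maximal Dynamic Flows from Static Flows," *Operations Research*, vol. 6, no. 3, pp. 419–433, 1958.

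[2] E. J. Anderson, P. Nash and A. B. Philpott, "A Class of Continuous Network Flow Problems," *Mathematics of Operations Research*, vol. 7, no. 4, pp. 501–514, 1982.

[3] A. B. Philpott, "Continuous-Time Flows in Networks," *Mathematics of Operations Research*, vol. 15, no. 4, pp. 640–661, 1990.

[4] V. Melkonian, "Flows in Dynamic Networks with Aggregate Arc Capacities," *Information Processing Letters*, vol. 101, no. 1, pp. 30–35, 2007.

[5] D. Dressler and M. Skutella, "An FPTAS for Flows over Time with Aggregate Arc Capacities," in *Approximation and Online Algorithms (WAOA 2010)*, LNCS 6534, pp. 106–117.

[6] H. W. Hamacher and A. Kinscherff, "An Integer Network Flow Problem with Bridge Capacities," *Report in Wirtschaftsmathematik* 163, TU Kaiserslautern, 2017.

[7] W. Mi and S. Zhang, "Minimum Cost Maximum Flow Problem in Continuous-Time Dynamic Networks," 2022.

[8] S. Poljak, "Maximum Rank of Powers of a Matrix of a Given Pattern," *Proceedings of the American Mathematical Society*, vol. 106, no. 4, pp. 1137–1144, 1989.

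[9] M. Gadouleau, "Maximum Rank and Periodic Rank of Finite Dynamical Systems," arXiv:1512.01448.

[10] P. D. Seymour, "Packing Directed Circuits Fractionally," *Combinatorica*, vol. 15, no. 2, pp. 281–288, 1995.

[11] N. Garg and J. Könemann, "Faster and Simpler Algorithms for Multicommodity Flow and Other Fractional Packing Problems," *SIAM Journal on Computing*, vol. 37, no. 2, pp. 630–652, 2007.

[12] D. E. Knuth, "A Generalization of Dijkstra's Algorithm," *Information Processing Letters*, vol. 6, no. 1, pp. 1–5, 1977.

[13] T. Ball and J. R. Larus, "Efficient Path Profiling," in *Proceedings of MICRO-29*, 1996, pp. 46–57.

[14] C.-S. Chang, D.-S. Lee and C.-K. Tu, "Recursive Construction of FIFO Optical Multiplexers with Switched Delay Lines," *IEEE Transactions on Information Theory*, vol. 50, no. 12, pp. 3221–3233, 2004.

[15] A. Sebő, "Minmax Relations for Cyclically Ordered Digraphs," *Journal of Combinatorial Theory, Series B*, vol. 97, no. 4, pp. 518–552, 2007.

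[16] R. M. Karp, "Reducibility among Combinatorial Problems," in *Complexity of Computer Computations*, Plenum Press, 1972, pp. 85–103.
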